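# ON A SHORT PROOF AND A CORRECTION OF THE GRNN RECONSTRUCTABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *On Reconstructability of Graph Neural Networks* asks when inner products of node embeddings reveal the edges of a graph. Its main theorem asserts that they do for any aggregation weights $\mathbf w$, if the self-embedding weight is $\epsilon=\|\mathbf w\|_1/2$ and the features are orthogonal up to $\delta<4/(13\|\mathbf w\|_1^2)$. However, **this statement is false, so it cannot be proved at full strength**. A path on four nodes refutes it. In this paper, we state the two inequalities that the original argument uses without justification, both of which hold for sum aggregation. Under them, we derive the theorem from a single estimate, with the printed constants and an explicit decision threshold. The same estimate gives a corrected condition for arbitrary weights.

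## 1 INTRODUCTION

Graph neural networks (GNNs) compute the embedding of a node by mixing its features with those of its neighbors (Kipf & Welling, 2017; Xu et al., 2019). One measure of the structure they retain is whether linked nodes end up with larger inner products than unlinked ones. Anonymous (n.d.), hereafter *the source*, calls this property *graph reconstructability*. It studies a weighted layer, the *Graph Reconstructable Neural Network (GRNN)*, with *Nearly Orthogonal Random Features (NORF)* as input.

Theorem 3 of the source, its main result, claims a guarantee that depends on the weights only through their $\ell_1$ norm. The proof expands the inner product separately for linked and unlinked pairs and introduces probabilities of sharing a neighbor. In the linked case, it drops the weights of the linking edge. This error cannot be repaired without changing the statement.

Our approach regards the central node as one more term of the weighted sum. An inner product then consists of diagonal terms, which are known exactly, and off-diagonal terms, which are small. One inequality handles both kinds of pair, and no probability is needed.

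The contributions are as follows.

- We disprove the printed theorem, and show that no MLP of the prescribed output dimension rescues it.
- We give a short proof of a corrected theorem. It covers every case in which the source's calculation is valid, allows a larger $\delta$, and yields one threshold for the whole graph. For this stronger conclusion, the constant $4/13$ is optimal.
- We give a condition for arbitrary weights. For mean aggregation with maximum degree $D$, the admissible $\delta$ has order exactly $1/D$.

## 2 RELATED WORKS

Splitting an inner product into a diagonal part and small cross terms is a standard coherence argument (Donoho & Elad, 2003). Thomas et al. (2021) apply it to sets encoded as sums of nearly orthogonal vectors, and the source's calculation is another instance. We claim no novelty for this device. The model and the choice of $\epsilon$ are due to the source, and we know of no other proof or correction of its Theorem 3.

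Another line of work treats random features probabilistically. Building on DotHash (Nunes et al., 2023), Dong et al. (2024) show that inner products after message passing estimate weighted counts of common neighbors. Wu et al. (2024) threshold the similarities of a linear GNN on sparse random graphs, recovering all edges with a small false positive rate. In contrast, the guarantees here are deterministic and allow no errors.

Limits on the dimension of inner product decoders are commonly expressed through sign rank (Lee et al., 2024). Our Proposition 2 applies the bound of Forster (2002) through a known reduction from row-wise thresholds, also used by Weller et al. (2025).

## 3 PRELIMINARY

Let $G=(V,E)$ be a finite simple graph with neighborhoods $N(i)$, degrees $D_i$ and maximum degree $D$. As in the source, $D\ge2$. The features $\mathbf x_i\in\mathbb R^d$ are unit vectors.

**Definition 1** (Near Orthogonality). *For $0\le\delta<1$, the features are $\delta$-orthogonal if $|\mathbf x_k^\top\mathbf x_l|\le\delta$ whenever $k\ne l$.*

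For a fixed unit vector $\mathbf y$, a uniform unit vector $\mathbf x$ satisfies $P(\mathbf x^\top\mathbf y>\delta)\le e^{-d\delta^2/2}$ (Ball, 1997, Lemma 2.2). By a union bound, independent uniform features are $\delta$-orthogonal with probability at least $1-p$ when

$$d\ge2\delta^{-2}\ln(|V|^2/p).\tag{1}$$

Given $\epsilon\ge0$, a GRNN layer computes

$$\mathbf h_i=(1+\epsilon)\mathbf x_i+\sum_{l\in N(i)}w_{il}\mathbf x_l$$

and then applies an MLP. Sum aggregation has $w_{il}=1$, and mean aggregation has $w_{il}=1/D_i$.

We write $W$ for the source's $\|\mathbf w\|_1$. Its examples indicate the *local* meaning $W=\max_i\sum_l|w_{il}|$. For node weights $w_{il}=w_l$, the *global* meaning $W=\sum_{l\in V}|w_l|$ is also possible. Theorems 1 and 2 use only $\sum_l|w_{il}|\le W$, so they hold under both.

Like the source's proof, our positive results concern the vectors $\mathbf h_i$ after one layer and before the MLP. Appendix A.2 discusses this convention.

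## 4 THEORETICAL ANALYSIS OF THE PRINTED STATEMENT

We use the source's criterion.

**Definition 2** (Graph Reconstructability). *Embeddings reconstruct $G$ if $\mathbf h_i^\top\mathbf h_j>\mathbf h_i^\top\mathbf h_k$ for all distinct $i,j,k$ with $j\in N(i)$ and $k\notin N(i)$.*

The printed theorem says that this holds whenever $\epsilon=W/2$ and $\delta<4/(13W^2)$.

### 4.1 ORTHONORMAL FEATURES

**Proposition 1.** *(Proof in Appendix A.3) On the four-node path with node weights $(1,1,3,1)$ and orthonormal features, GRNN with $\epsilon=W/2$ fails to reconstruct the graph, under either meaning of $W$.*

One heavy common neighbor outweighs a light edge. Since the features are exactly orthogonal, no smaller bound on $\delta$ can help.

### 4.2 RANDOM FEATURES WITH A TRAINED MLP

**Proposition 2.** *(Proof in Appendix A.4) For each power of two $n\ge2$, some graph on $2n$ nodes cannot be reconstructed by any embeddings of dimension less than $\sqrt n-1$.*

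For any weights with $W=1$, the printed theorem permits $\delta=0.3$. By (1), random features achieve this with high probability in dimension $d=O(\log n)$. For large $n$, the claim therefore fails for every MLP with output in $\mathbb R^d$, whatever its training and however many layers are used. This also refutes the source's Corollary 1, whose dimension bound for normalized weights does not depend on the degree.

## 5 CORRECTED CONDITIONS FOR RECONSTRUCTABILITY

Set $m_{ii}=1+\epsilon$, $m_{il}=w_{il}$ for $l\in N(i)$, and $m_{il}=0$ otherwise. Then

$$\mathbf h_i=\sum_l m_{il}\mathbf x_l,\qquad \sum_l|m_{il}|\le s:=1+\epsilon+W.$$

The *overlap* of two nodes is $c_{ij}=\sum_l m_{il}m_{jl}$.

### 5.1 THE PRINTED CONSTANTS

The source's proof treats the following bounds as automatic.

**Assumption 1.** *Linked pairs have $c_{ij}\ge2(1+\epsilon)$, and distinct unlinked pairs have $c_{ij}\le W$.*

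Sum aggregation satisfies both on every graph. For a linked pair, the terms $l=i$ and $l=j$ each contribute $1+\epsilon$, and the others are nonnegative. For an unlinked pair, $c_{ij}$ counts common neighbors, of which there are at most $D\le W$.

**Theorem 1.** *(Proof in Appendix A.5) Let $\epsilon=W/2>0$ and let Assumption 1 hold. If the features are $\delta$-orthogonal with $\delta<4/(9W^2+8W)$, then for distinct $i,j$,*

$$\mathbf h_i^\top\mathbf h_j>W+1+\delta\ \text{ if they are linked},\qquad \mathbf h_i^\top\mathbf h_j<W+1+\delta\ \text{ otherwise}.$$

*In particular, the printed condition $\delta<4/(13W^2)$ suffices when $W\ge2$.*

For sum aggregation, the printed statement thus holds with no added hypothesis. This includes the source's Theorem 2 on GIN, because $1/(4D^2)<4/(13D^2)$.

### 5.2 ARBITRARY AGGREGATION WEIGHTS

Let $\gamma$ be the minimum of $c_{ij}-c_{ik}$ over the triples in Definition 2, with $\gamma=\infty$ if there are none.

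**Theorem 2.** *(Proof in Appendix A.6) Fix any weights and any $\epsilon\ge0$. If $\gamma\le0$, reconstruction fails for orthonormal features. If $\gamma>0$, it succeeds for all $\delta$-orthogonal features with $\delta<\gamma/(2s^2)$. Mean aggregation has $\gamma\ge(1+2\epsilon)/D$.*

For mean aggregation, where $W=1$, the prescribed $\epsilon=1/2$ therefore works when $\delta<4/(25D)$. Taking $\epsilon=0$ gives $\delta<1/(8D)$, which is the source's Theorem 1 on GCN. Substituting the bounds into (1) yields the required dimensions.

**Corollary 1.** *With independent uniform features, local $W$ and $\epsilon=W/2$, reconstruction succeeds with probability at least $1-p$ in dimension $O(D^4\log(|V|/p))$ for sum aggregation, and $O(D^2\log(|V|/p))$ for mean aggregation.*

### 5.3 TIGHTNESS

**Proposition 3.** *(Proof in Appendix A.7) Let $D\ge2$, let $W$ be local, and let $\epsilon=W/2$. In each case below, there are a $D$-regular graph and $\delta$-orthogonal features with the stated property.*

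*(a) For sum aggregation and $\delta=4/(9D^2+8D)$, no single threshold separates linked from unlinked pairs.*

*(b) For mean aggregation and $\delta=4/(D+4)$, reconstruction fails.*

By (a), the bound in Theorem 1 is exact for separation by one threshold. At $D=2$ it equals $4/(13D^2)$, so $4/13$ cannot be increased in that theorem. We do not claim this optimality for the weaker criterion of Definition 2. By (b), the printed theorem fails for mean aggregation at every $D\ge10$.

## 6 CONCLUSION

The $\ell_1$ norm of the aggregation weights does not by itself control reconstructability, and the source's main theorem is false as printed. Once its two implicit inequalities are stated, a single estimate proves it with an optimal tolerance and an explicit threshold. Guarantees after a nonlinear activation or several layers are not established here.

## REFERENCES

Anonymous. On reconstructability of graph neural networks. Manuscript, n.d.

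K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

K. Dong, Z. Guo, and N. V. Chawla. Pure message passing can estimate common neighbor for link prediction. *NeurIPS*, 2024. arXiv:2309.00976.

D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 2003.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

S. H. Lee, Q. Zhang, and R. Kondor. Sign rank limitations for inner product graph decoders. arXiv:2402.06662, 2024.

I. Nunes et al. DotHash: Estimating set similarity metrics for link prediction and document deduplication. *KDD*, 2023.

A. Thomas, S. Dasgupta, and T. Rosing. A theoretical perspective on hyperdimensional computing. *JAIR*, 2021. arXiv:2010.07426.

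O. Weller et al. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

R. Wu, G. Fang, M. Zhang, Q. Pan, T. Liu, and W. Wang. On provable privacy vulnerabilities of graph representations. *NeurIPS*, 2024. arXiv:2402.04033.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

# A PROOFS

## A.1 SUMMARY OF THEORETICAL RESULTS

Table 1: Conditions on $\delta$ for $\epsilon=W/2$ and local $W$.

| aggregation | sufficient condition | obstruction |
|---|---|---|
| sum | $\delta<4/(9D^2+8D)$ | a single threshold can fail at equality |
| mean | $\delta<4/(25D)$ | can fail at $\delta=4/(D+4)$ |
| arbitrary | $\delta<\gamma/(2s^2)$ | fails at $\delta=0$ if $\gamma\le0$ |

## A.2 DETAILED DISCUSSIONS

**The original calculation.** In the source's Appendix A.11, the linking edge is credited with $2(1+\epsilon)$, whereas its true contribution is $(1+\epsilon)(w_{ij}+w_{ji})$. The weights are also omitted from the unlinked expansion. After the common-neighbor probabilities are replaced by their extreme values, the two bounds in use are exactly Assumption 1.

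The last step there needs $(1+3W/2)^2\delta<1$. The printed condition implies this only for $W\ge(3+\sqrt{13})/2\approx3.30$. Our estimate (2) charges no error to the diagonal terms, which extends the range to $W\ge2$.

**The MLP.** The source takes $\mathrm{MLP}(\mathbf h)=\mathrm{ReLU}(\mathbf U\mathbf h)$ with $\mathbf U$ unitary. It removes this map by asserting that it halves expected inner products. We do not use that identity, which is false: orthogonal unit vectors have a positive expected inner product after a uniformly random rotation and ReLU.

No guarantee can hold for every $\mathbf U$, since $\mathbf U=-\mathbf I$ sends all embeddings to zero for one-hot features and nonnegative weights. Our results do pass through any MLP that preserves inner products, such as $\mathbf h\mapsto\mathrm{ReLU}(\mathbf U\mathbf h)-\mathrm{ReLU}(-\mathbf U\mathbf h)$.

## A.3 PROOF OF PROPOSITION 1

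*Proof.* Number the nodes along the path. The local value of $W$ is $4$ and the global value is $6$, so $a=1+\epsilon$ is $3$ or $4$. We have

$$\mathbf h_1=a\mathbf x_1+\mathbf x_2,\qquad \mathbf h_2=\mathbf x_1+a\mathbf x_2+3\mathbf x_3,\qquad \mathbf h_4=3\mathbf x_3+a\mathbf x_4.$$

Node $2$ is linked to node $1$ and not to node $4$. Yet $\mathbf h_2^\top\mathbf h_1=2a\le8<9=\mathbf h_2^\top\mathbf h_4$. $\square$

For independent uniform features, the expected inner products are again $2a$ and $9$. Hence the printed claim also fails in expectation.

## A.4 PROOF OF PROPOSITION 2

*Proof.* Forster (2002) proves that a real matrix whose entries are nonzero and have the signs of $\mathbf S\in\{\pm1\}^{n\times n}$ has rank at least $n/\|\mathbf S\|$, where $\|\cdot\|$ is the spectral norm. Take a Hadamard matrix $\mathbf S$, so that $\|\mathbf S\|=\sqrt n$. Form a bipartite graph by linking $u_i$ to $v_j$ exactly when $S_{ij}=1$.

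Suppose that embeddings $\mathbf z$ in $\mathbb R^d$ reconstruct this graph. For each $i$, there is then a number $t_i$ such that $\mathbf z_{u_i}^\top\mathbf z_{v_j}-t_i$ has sign $S_{ij}$ for all $j$. These numbers form a matrix of rank at most $d+1$. Thus $d+1\ge\sqrt n$. $\square$

## A.5 PROOF OF THEOREM 1

*Proof.* Expand $\mathbf h_i^\top\mathbf h_j=\sum_{k,l}m_{ik}m_{jl}\,\mathbf x_k^\top\mathbf x_l$. The absolute values of the coefficients sum to at most $s^2$. The terms with $k=l$ contribute exactly $c_{ij}$, which leaves absolute weight at most $s^2-c_{ij}$ for the others. Hence

$$|\mathbf h_i^\top\mathbf h_j-c_{ij}|\le\delta(s^2-c_{ij}).\tag{2}$$

Since $s=1+3W/2$, we have $s^2-(W+1)=(9W^2+8W)/4$. The hypothesis on $\delta$ therefore reads $\delta s^2<1+\delta(W+1)$.

A linked pair has $c_{ij}\ge W+2$, so

$$\mathbf h_i^\top\mathbf h_j\ge(1+\delta)(W+2)-\delta s^2>W+1+\delta.$$

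An unlinked pair has $c_{ij}\le W$, so

$$\mathbf h_i^\top\mathbf h_j\le(1-\delta)W+\delta s^2<W+1+\delta.$$

Finally, $9W^2+8W\le13W^2$ when $W\ge2$. $\square$

Both bounds from (2) are linear in $c_{ij}$. So if the graph is random, $W$ and $\delta$ are fixed, and Assumption 1 holds only in expectation, the same proof gives the conclusion in expectation.

## A.6 PROOF OF THEOREM 2

*Proof.* Orthonormal features give $\mathbf h_i^\top\mathbf h_j=c_{ij}$, which proves the first claim. In general, the expansion in Appendix A.5 gives $|\mathbf h_i^\top\mathbf h_j-c_{ij}|\le\delta s^2$. Every triple in Definition 2 thus satisfies

$$\mathbf h_i^\top\mathbf h_j-\mathbf h_i^\top\mathbf h_k\ge\gamma-2\delta s^2,$$

which proves the second claim.

For mean aggregation, $c_{ij}\ge(1+\epsilon)(1/D_i+1/D_j)$. Also $c_{ik}\le1/D_i$, because there are at most $D_k$ common neighbors and each contributes $1/(D_iD_k)$. Therefore

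$$c_{ij}-c_{ik}\ge\frac{\epsilon}{D_i}+\frac{1+\epsilon}{D_j}\ge\frac{1+2\epsilon}{D}.\qquad\square$$

## A.7 PROOF OF PROPOSITION 3

*Proof.* (a) Take two disjoint copies of $K_{D,D}$. Give distinct features inner product $\delta$ within the first copy, $-\delta$ within the second, and $0$ across copies. Such unit vectors exist: since $(2D-1)\delta<1$, the prescribed Gram matrix is strictly diagonally dominant and hence positive definite.

An unlinked pair in the first copy has inner product $(1-\delta)D+\delta s^2$. A linked pair in the second has inner product $(1+\delta)(D+2)-\delta s^2$. Here $\delta s^2=1+\delta(D+1)$, so both equal $D+1+\delta$.

(b) Take $K_{D,D}$, and let $\sigma_l=\pm1$ indicate the side of node $l$. With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{2D}$, set

$$\mathbf x_l=\sqrt{1-\delta}\,\mathbf e_l+\sigma_l\sqrt\delta\,\mathbf e_0.$$

These unit vectors are $\delta$-orthogonal. The $\mathbf e_0$ coordinate of $\mathbf h_i$ is $(3/2-1)\sigma_i\sqrt\delta$. Linked and unlinked pairs therefore have inner products

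$$\frac{3(1-\delta)}{D}-\frac\delta4\qquad\text{and}\qquad\frac{1-\delta}{D}+\frac\delta4,$$

respectively. At $\delta=4/(D+4)$ both equal $\delta/2$, so the strict inequality in Definition 2 fails. $\square$
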